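# Short Proofs for Supercalm Multifunctions and a Primal SQP Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Levy characterized partial supercalmness by the outer graphical derivative, for multifunctions whose values and whose supercalm variable are finite-dimensional. We prove this theorem in its full generality by computing the distance between two points, one in a compact set and one in a disjoint closed set. The substantive implication then needs no argument by contradiction and no extraction of subsequences. We also give elementary proofs of Levy's two results on a primal sequential quadratic programming method with twice continuously differentiable data. These assert superlinear convergence of iterates that stay near the target, for convergent parameters, under either a partial supercalmness assumption or the combination of a unique multiplier, a Hessian matching condition and a second-order condition. Our proofs use no calculus of generalized derivatives.

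**Key words** calmness · supercalmness · multifunctions · graphical derivative · sequential quadratic programming.

**AMS 2000 Subject Classification** Primary: 49J53 · Secondary: 90C30.

## 1. Introduction

A multifunction $S\colon\mathcal P\rightrightarrows\mathcal X$ between normed linear spaces is *calm at $\bar p$ for $\bar x$* if, for some $L>0$,

$$\|x-\bar x\|\le L\|p-\bar p\|\quad\text{whenever } x\in S(p) \text{ and } (p,x) \text{ is near } (\bar p,\bar x).$$

This is the terminology of Levy [9]; the property is now usually called isolated calmness [3]. When every $L>0$ will do, on a neighborhood depending on $L$, the multifunction is *supercalm*. The two notions combine as follows. A multifunction $S\colon\mathcal P\times\mathcal Q\rightrightarrows\mathcal X$ is *partially supercalm with respect to $p$ at $(\bar p,\bar q)$ for $\bar x$* if each $L_p>0$ admits a constant $L_q>0$ and a neighborhood of $(\bar p,\bar q,\bar x)$ on which

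$$x\in S(p,q)\quad\Longrightarrow\quad\|x-\bar x\|\le L_p\|p-\bar p\|+L_q\|q-\bar q\|.\tag{1}$$

The main theorem of [9], Theorem 3.3 there, characterizes this property by the outer graphical derivative when $\mathcal P$ and $\mathcal X$ are finite-dimensional and $\mathcal Q$ is any normed linear space. It contains the calmness criterion of Rockafellar [12], King and Rockafellar [6], and Levy [8]. Quantitative, infinite-dimensional and Hölder versions of that criterion appear in [3, Theorem 4E.1], [2] and [7]. The proofs of sufficiency known to us, including those of [9] and [7, Proposition 3.4], select a sequence violating an estimate, normalize it, and extract convergent subsequences. We instead read both $L_q$ and the neighborhood off a single distance.

The application in [9] is to a primal sequential quadratic programming (SQP) method. Verifiable conditions for superlinear convergence are reached there through four results: a convergence proposition, the characterization of partial supercalmness, and derivative formulas from [10] and [11]. We obtain the same conclusion from the minimum of one homogeneous function on a sphere, without any of the four. The closest earlier work is Bonnans' analysis of SQP by semistability [1]. Primal rates for convergent primal–dual sequences, without a constraint qualification, were obtained by Fernández, Izmailov and Solodov [4] and extended to composite problems by Sarabi [14]. The introduction of [15] surveys further results, including a primal estimate of Izmailov and Solodov for the usual SQP method under a unique multiplier and second-order sufficiency.

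Section 2 describes the method and derives its convergence from partial supercalmness. Section 3 proves the main theorem, independently of Section 2, and then returns to the verifiable conditions. The results are Levy's, up to small refinements noted below; our contribution is the proofs.

## 2. Partial Supercalmness and the Primal SQP Method

Let $f_0,\dots,f_m\colon\mathbb R^n\to\mathbb R$ be twice continuously differentiable, and partition $\{1,\dots,m\}$ into sets $\mathcal I$ and $\mathcal E$. We consider minimizing $f_0(x)$ subject to $g(x)\in K$, where $g:=(f_1,\dots,f_m)$ and

$$K:=\{z\in\mathbb R^m\mid z_i\le0\text{ for }i\in\mathcal I,\ z_i=0\text{ for }i\in\mathcal E\}.$$

The normal cone relation $y\in N_K(z)$ means that $z_i=0$ for $i\in\mathcal E$ and $\min\{-z_i,y_i\}=0$ for $i\in\mathcal I$. We fix a target pair $(\bar u,\bar x)$ and a family of twice differentiable functions $g_u\colon\mathbb R^n\to\mathbb R$ for which $(u,x)\mapsto\nabla^2g_u(x)$ is continuous near $(\bar u,\bar x)$.

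**The Primal SQP Method** [9]. From $(u,x)=(u_k,x_k)$, form $B:=\nabla^2(f_0+g_u)(x)$ and take for $x_{k+1}$ a solution $x'$ of

$$\min\ \nabla f_0(x)\cdot(x'-x)+\tfrac12(x'-x)\cdot B(x'-x)\quad\text{subject to}\quad z:=g(x)+\nabla g(x)(x'-x)\in K.$$

We use the classical fact that a local minimizer of a differentiable function under finitely many affine equations and inequalities satisfies the Karush–Kuhn–Tucker (KKT) conditions. Here it supplies a vector $y$ with

$$\nabla f_0(x)+B(x'-x)+\nabla g(x)^Ty=0,\qquad y\in N_K(z).\tag{2}$$

We call any $(u,x,x',y)$ satisfying (2) a *step*, and we write

$$e:=x-\bar x,\qquad e':=x'-\bar x,\qquad H:=\nabla^2(f_0+g_{\bar u})(\bar x).$$

A quantity is $o(s)$ if, for each $\varepsilon>0$, its norm is at most $\varepsilon s$ for all steps with $(u,x,x')$ close enough to $(\bar u,\bar x,\bar x)$. No restriction is placed on $y$. Note that $B\to H$ as $(u,x)\to(\bar u,\bar x)$.

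Both convergence results of [9] have the following conclusion.

> **(C)** There is a neighborhood $X$ of $\bar x$ such that every sequence $\{x_k\}\subseteq X$ generated by the method, with parameters $u_k\to\bar u$, converges superlinearly to $\bar x$.

As in [9], the existence of iterates in $X$ is not part of the assertion.

**LEMMA 2.1** (one-step criterion). *If $e'=o(\|e\|)$, then* (C) *holds.*

*Proof.* Choose neighborhoods $U$ of $\bar u$ and $X$ of $\bar x$ so that $\|e'\|\le\frac12\|e\|$ for steps with $(u,x,x')\in U\times X\times X$. For a sequence as in (C), eventually $u_k\in U$, so $x_k\to\bar x$. Hence $(u_k,x_k,x_{k+1})\to(\bar u,\bar x,\bar x)$, and the hypothesis gives the rate. □

**PROPOSITION 2.2** (convergence from partial supercalmness; [9, Proposition 2.1]). *Let $S(x,q)$ be the set of $x'\in\mathbb R^n$ such that*

$$q=\nabla^2(f_0+g_{\bar u})(x)(x'-\bar x)+\nabla g_{\bar u}(\bar x)-\nabla g_{\bar u}(x)+\nabla g(x)^Ty\tag{3}$$

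*for some $y\in N_K\big(g(x)+\nabla g(x)(x'-x)\big)$, and let $\bar q:=-\nabla f_0(\bar x)$. If $S$ is partially supercalm with respect to $x$ at $(\bar x,\bar q)$ for $\bar x$, then* (C) *holds.*

*Proof.* Given a step, define $q$ by (3), so that $x'\in S(x,q)$. Put $\varphi:=f_0+g_{\bar u}$. Eliminating $y$ by (2) gives

$$\begin{aligned}q-\bar q&=\nabla^2\varphi(x)e'-\big(\nabla\varphi(x)-\nabla\varphi(\bar x)\big)-B(e'-e)\\&=He'-He-H(e'-e)+o(\|e\|+\|e'\|)=o(\|e\|+\|e'\|).\end{aligned}$$

Fix $\varepsilon\in(0,\frac12]$. For $(u,x,x')$ close enough to $(\bar u,\bar x,\bar x)$, the bound (1) with $L_p=\varepsilon$ yields

$$\|e'\|\le\varepsilon\|e\|+L_q\|q-\bar q\|\le\varepsilon\|e\|+\varepsilon(\|e\|+\|e'\|).$$

Thus $\|e'\|\le4\varepsilon\|e\|$, and Lemma 2.1 applies. □

*Remark.* The Mangasarian–Fromovitz constraint qualification assumed in [9, Proposition 2.1] is not needed, and neither are the quadratic Taylor remainders used in its proof.

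## 3. The Derivative Characterization by a Single Distance

The *outer graphical derivative* of $S\colon\mathcal P\times\mathcal Q\rightrightarrows\mathcal X$ at $(\bar p,\bar q)$ for $\bar x$ is defined by declaring that $x\in DS(\bar p,\bar q|\bar x)(p,q)$ when there are $t_k\downarrow0$ and $(p_k,q_k,x_k)\to(p,q,x)$ with

$$\bar x+t_kx_k\in S(\bar p+t_kp_k,\ \bar q+t_kq_k).\tag{4}$$

We do not assume that $S$ has closed graph or that $\bar x\in S(\bar p,\bar q)$.

**THEOREM 3.1** (characterization of partial supercalmness; [9, Theorem 3.3]). *Let $\mathcal Q$ be a normed linear space and let $S\colon\mathbb R^d\times\mathcal Q\rightrightarrows\mathbb R^n$. These conditions are equivalent:*

(a) *$DS(\bar p,\bar q|\bar x)(p,0)\subseteq\{0\}$ for every $p\in\mathbb R^d$.*

(b) *$S$ is partially supercalm with respect to $p$ at $(\bar p,\bar q)$ for $\bar x$.*

*Proof.* Translate $(\bar p,\bar q,\bar x)$ to the origin and write $DS$ for the derivative there. In $\mathbb R\times\mathbb R^d\times\mathcal Q\times\mathbb R^n$, with the maximum of the four norms, let

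$$\Gamma:=\operatorname{cl}\{(t,p,q,x)\mid t>0,\ tx\in S(tp,tq)\}.$$

By definition, $x\in DS(p,q)$ exactly when $(0,p,q,x)\in\Gamma$.

Assume (a) and fix $L_p>0$. The compact set

$$C:=\{(0,p,0,x)\mid L_p\|p\|\le\|x\|=1\}$$

misses the closed set $\Gamma$, so for some $\delta>0$ their points are at least $\delta$ apart. If $x\in S(p,q)$ and $L_p\|p\|<t:=\|x\|<\delta$, then

$$(t,\,p/t,\,q/t,\,x/t)\in\Gamma\qquad\text{and}\qquad(0,\,p/t,\,0,\,x/t)\in C.$$

The distance between these points is $\max\{t,\|q\|/t\}$. Since $t<\delta$, we must have $\|q\|/t\ge\delta$. Therefore

$$\|x\|\le\max\{L_p\|p\|,\ \|q\|/\delta\}\quad\text{whenever } x\in S(p,q)\text{ and }\|x\|<\delta,\tag{5}$$

which gives (b) with $L_q=1/\delta$.

Conversely, assume (b) and let $x\in DS(p,0)$. Applying (1) to (4), dividing by $t_k$ and passing to the limit gives $\|x\|\le L_p\|p\|$ for every $L_p>0$. So $x=0$. □

*Remarks.* Taking $\mathcal Q=\{0\}$ gives the characterization of supercalmness [9, Theorem 3.2], and taking $d=0$ gives that of calmness [9, Theorem 3.1]. The estimate (5) has a maximum in place of the sum in (1), and it requires no neighborhood of $(\bar p,\bar q)$.

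The easy converse and the scale $t=\|x\|$ are as in [9], whose proof also rests on compactness. What has been removed is the negation of (b), with its sequence of constants $L_q$ tending to infinity, its sequences of points and their subsequences. Adjoining the scale as a coordinate is a device familiar from the deformation to the normal cone [5, Section 4.1], and separating a compact set from an outer limit is the idea of the hit-and-miss criteria [13, Theorem 4.5]. We use no result from either source.

### 3.1. Verifiable Conditions for the Primal SQP Method

We return to the setting of Section 2. Put $a_i:=\nabla f_i(\bar x)$ for $i=0,\dots,m$, and $A:=\nabla g(\bar x)$. Following [9], define

$$\begin{aligned}X'&:=\{v\in\mathbb R^n\mid a_i\cdot v=0\text{ for }i\in\mathcal E\cup\{0\},\ \ a_i\cdot v\le0\text{ for }i\in\mathcal I\text{ with }f_i(\bar x)=0\},\\Y'(v)&:=\{y'\in N_K(g(\bar x))\mid y_i'\,(a_i\cdot v)=0\text{ for }i=1,\dots,m\}.\end{aligned}$$

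**THEOREM 3.2** (verifiable conditions; [9, Corollary 3.1]). *Suppose that:*

(i) *there is exactly one multiplier, that is, exactly one $\tilde y\in N_K(g(\bar x))$ with $a_0+A^T\tilde y=0$;*

(ii) *$\nabla^2g_{\bar u}(\bar x)=\nabla^2(\tilde y\cdot g)(\bar x)$;*

(iii) *if $Hv+A^Ty'+y_0'a_0=0$ with $v\in X'$, $y'\in Y'(v)$ and $y_0'\in\mathbb R$, then $v=0$.*

*Then the steps satisfy $\|e'\|+\|y-\tilde y\|=o(\|e\|)$, and* (C) *holds.*

*Proof.* Partition the constraint indices into

$$J_1:=\mathcal E\cup\{i\in\mathcal I\mid\tilde y_i>0\},\quad J_2:=\{i\in\mathcal I\mid f_i(\bar x)=\tilde y_i=0\},\quad J_3:=\{i\in\mathcal I\mid f_i(\bar x)<0\}.$$

Then $\tilde y_i=0$ outside $J_1$, and $f_i(\bar x)=0$ outside $J_3$. On $\mathbb R^n\times\mathbb R^m$ define

$$\rho(v,\eta):=\|Hv+A^T\eta\|+\sum_{i\in J_1}|a_i\cdot v|+\sum_{i\in J_2}|\min\{-a_i\cdot v,\eta_i\}|+\sum_{i\in J_3}|\eta_i|.$$

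We first show that $\rho$ vanishes only at the origin. Let $\rho(v,\eta)=0$. Then $a_0\cdot v=-\sum_{i\in J_1}\tilde y_i\,(a_i\cdot v)=0$, so $v\in X'$. For small $\tau>0$, the vector $y':=\tilde y+\tau\eta$ lies in $N_K(g(\bar x))$. It also satisfies $y_i'\,(a_i\cdot v)=0$ on each of $J_1$, $J_2$, $J_3$, so $y'\in Y'(\tau v)$. Moreover,

$$H(\tau v)+A^Ty'+a_0=\tau(Hv+A^T\eta)=0.$$

By (iii), $v=0$. The same equation now says that $y'$ is a multiplier, so $\eta=0$ by (i). Since $\rho$ is continuous and positively homogeneous, minimizing it over the unit sphere gives $c>0$ with

$$\rho(v,\eta)\ge c\,(\|v\|+\|\eta\|)\quad\text{for all }(v,\eta).\tag{6}$$

Now take a step, and set $\eta:=y-\tilde y$ and $s:=\|e\|+\|e'\|+\|\eta\|$. We claim that each term of $\rho(e',\eta)$ is $o(s)$. The Lagrangian $\ell:=f_0+\tilde y\cdot g$ has $\nabla\ell(\bar x)=0$ and, by (ii), $\nabla^2\ell(\bar x)=H$. So (2) gives

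$$0=\nabla\ell(x)+B(e'-e)+\nabla g(x)^T\eta=He'+A^T\eta+o(s),$$

which settles the first term. For the others, note that

$$z_i=f_i(\bar x)+a_i\cdot e'+o(s),$$

and that $z\to g(\bar x)$ as $(x,x')\to(\bar x,\bar x)$, whatever $y$ may be.

- For $i\in\mathcal E$ we have $z_i=0$. For the other $i\in J_1$, the identity $y_iz_i=0$ gives $z_i=-\eta_iz_i/\tilde y_i$, which is $o(s)$ because $z_i\to0$. In both cases $a_i\cdot e'=o(s)$.
- For $i\in J_2$ we have $\min\{-z_i,\eta_i\}=0$, so $|\min\{-a_i\cdot e',\eta_i\}|\le|z_i-a_i\cdot e'|=o(s)$.
- For $i\in J_3$ we have $z_i<0$ once $(x,x')$ is near $(\bar x,\bar x)$, so $\eta_i=y_i=0$.

This proves the claim. By (6), for any $\varepsilon\in(0,\frac12]$ and all steps with $(u,x,x')$ close enough to $(\bar u,\bar x,\bar x)$, we have $\|e'\|+\|\eta\|\le\varepsilon s$. Hence $\|e'\|+\|\eta\|\le2\varepsilon\|e\|$, and Lemma 2.1 gives (C). □

*Remarks.* The multipliers $y$ were never assumed to be bounded or close to $\tilde y$. The identity $z_i=-\eta_iz_i/\tilde y_i$ is what makes a preliminary localization of them unnecessary. Their estimate, which is not stated in [9], comes with that of the primal error.

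The function $\rho$ is a norm of the directional derivative of the usual min-residual of the KKT system. The bound (6) is a linearized form of Bonnans' semistability [1], and the implication $\rho(v,\eta)=0\Rightarrow v=0$ is noncriticality of $\tilde y$ in the sense used in [4, 14, 15]. The final absorption of the error term is the standard perturbation argument for strong metric subregularity; compare [2, Theorem 2.1].
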